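\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\date{}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\centerline{{\bf Transport plans with Lipschitz conditional measures}}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We ask whether the Hausdorff distance between two sets of transport plans can be realized,
up to a factor $1+\varepsilon$, by a Lipschitz mapping between these sets with a constant
independent of the marginals. It is shown that this is possible precisely when the underlying
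metric space has finite separation modulus. The proof rests on a regularity theorem that
requires no smoothness of the measures: any two probability measures on such a space have
a plan whose cost is within a factor $1+\varepsilon$ of the optimal one and whose conditional
measures, in both directions, are Lipschitz in the Kantorovich metric with a constant depending
only on the space and~$\varepsilon$. For the Euclidean space $\mathbb{R}^n$ the best constant
is of order $\sqrt n/\varepsilon$. If the marginals depend continuously on a parameter,
such plans can be selected continuously.

\vskip .2in

\section{Introduction}

In the Kantorovich problem for probability measures $\mu$ and $\nu$ on metric spaces $X$ and~$Y$
one minimizes the integral of a cost function over the set $\Pi(\mu,\nu)$ of transport plans,
that is, of measures on $X\times Y$ with marginals $\mu$ and~$\nu$ (see \cite{V}).
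In their study of such problems with a parameter, Bogachev and Popova \cite[Theorem~3.1]{BP} proved that
\begin{equation}\label{haus}
H_K\bigl(\Pi(\mu_1,\nu_1),\Pi(\mu_2,\nu_2)\bigr)\le d_K(\mu_1,\mu_2)+d_K(\nu_1,\nu_2),
\end{equation}
where $d_K$ is the Kantorovich metric and $H_K$ is the Hausdorff distance generated by it.
They also constructed approximate optimal plans continuous in the parameter;
see \cite{P} for approximate Monge solutions.

The proof of (\ref{haus}) consists in gluing a plan from $\Pi(\mu_1,\nu_1)$ with optimal plans
between the old and new marginals (the result is called the shadow in~\cite{EN}).
It thus gives a mapping from $\Pi(\mu_1,\nu_1)$ to $\Pi(\mu_2,\nu_2)$ that moves every plan by
exactly the Hausdorff distance. To carry a whole family of plans over to new marginals without
losing its regularity in the parameter, one needs this mapping to be Lipschitz.
So we ask: {\it can the Hausdorff distance in {\rm(\ref{haus})} be realized, up to a factor
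$1+\varepsilon$, by a Lipschitz mapping whose constant does not depend on the marginals?}

Gluing with a plan $\gamma$ is a Lipschitz operation if the conditional measures $\gamma^x$ are
Lipschitz in $x$ in the metric~$d_K$. We call such plans Lipschitz. Optimal plans need not be of this kind,
as one sees by transporting Lebesgue measure on $[0,1]$ to two atoms. It turns out that an arbitrarily small
{\it relative} loss in the cost removes all obstructions coming from the measures.
What remains is a single characteristic of the space, its separation modulus $\SEP(X)$,
which comes from the theory of random partitions and is recalled in Section~2.
Our results are as follows; $C$ is an absolute constant.

1. Every plan $\pi\in\Pi(\mu,\nu)$ on $X\times X$ can be approximated, with an error at most
$\varepsilon$ times its own displacement, by a plan with the same marginals that is Lipschitz in both
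directions with constant $C\SEP(X)/\varepsilon$ (Theorem~\ref{t-main}).
In particular, for every $p\in[1,\infty]$ there is such a plan whose $L^p$-cost is at most
$(1+\varepsilon)W_p(\mu,\nu)$ (Corollary~\ref{c-wp}).

2. For $p<\infty$ and marginals continuous in a parameter, these plans and their conditional measures
can be chosen continuous in the parameter (Theorem~\ref{t-par}).

3. The question posed above has an affirmative answer, with affine mappings, if the spaces have
finite separation moduli (Corollary~\ref{c-maps}).

4. Conversely, for $\varepsilon=1$ the best Lipschitz constant is equivalent to $\SEP(X)$ up to absolute
factors, for every complete separable metric space~$X$, even if nonlinear mappings are allowed (Theorem~\ref{t-char}).

5. For $X=\ell_q^n$ with $1\le q\le 2$ the best constant is of order $n^{1/q}/\varepsilon$,
uniformly in $n$ and~$\varepsilon$. For the infinite-dimensional Hilbert space it is infinite (Corollary~\ref{c-lq}).

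Lipschitz regularity of optimal mappings is known under strong hypotheses on the measures, as in
Caffarelli's contraction theorem~\cite{Caf}. For general measures the usual tool is entropic regularization.
On a bounded set it gives plans that are Lipschitz with a constant proportional to the inverse of the regularization
parameter, at the price of an {\it additive} error in the cost (see \cite{NG} and, for the barycenters of the conditional
measures,~\cite{DNP}). If a relative error is prescribed, the resulting bound grows with the ratio of the diameter
of the supports to $W_p(\mu,\nu)$. In the weak transport problem of \cite{GJ} the barycenters are $1$-Lipschitz,
but only the barycenters enter the cost. Regularity of optimal conditional measures is an assumption in part of
\cite{NG}, and a Lipschitz constraint is imposed on a transport problem in~\cite{DH}.
Measurable dependence of conditional measures on a parameter is studied in~\cite{BM}.
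To our knowledge, no Lipschitz bound independent of the measures has been available for plans with
a relative error in the cost, even in the plane.

The closest technique is that of Lee and Naor \cite{LN}, who extend Lipschitz mappings by means of random partitions
of variable scale. In terms of measures, their method gives a Lipschitz mapping $X\to(\mathcal{P}^1(A),d_K)$
that equals $x\mapsto\delta_x$ on a given subset~$A$ (see \cite{O}, \cite{AP}).
There the scale is the distance to $A$ and the image of a measure is not prescribed.
We prescribe it by a duality argument, and the main step (Lemma~\ref{l-dual}) is to find the
right scale from the dual variable. In the converse we use the rounding procedure of Kleinberg and Tardos~\cite{KT}.

\section{Notation and terminology}

Throughout, $X$ and $Y$ are complete separable metric spaces with at least two points.
Their metrics are denoted by~$d$, and a product carries the sum of the metrics.
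For $p\in[1,\infty)$ let $\mathcal{P}^p(X)$ be the set of Borel probability measures with finite moment of order~$p$.
For $p\in[1,\infty]$ we put
$$
W_p(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\|d\|_{L^p(\pi)} .
$$
The Kantorovich metric is $d_K=W_1$; it equals the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz
functions~$f$. The space $(\mathcal{P}^1(X),d_K)$ is complete and separable. For $p<\infty$, convergence in $W_p$
is equivalent to weak convergence together with uniform integrability of the moments of order~$p$
(see \cite[Chapter~6]{V}). Test functions of the form $f(x)+g(y)$ show that (\ref{haus}) is an equality.

A plan $\gamma\in\Pi(\mu,\nu)$ is called {\it $L$-Lipschitz} if
$\gamma(dx\,dy)=\gamma^x(dy)\,\mu(dx)$, where
$$
d_K(\gamma^x,\gamma^{x'})\le L\,d(x,x')\quad \forall\, x,x'\in\supp\mu .
$$
It is {\it two-sided $L$-Lipschitz} if this also holds after interchanging the factors.
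For fixed marginals both properties are preserved by convex combinations.

Let $\Lambda(X,\varepsilon)$ be the infimum of the numbers $L$ such that any $\mu,\nu\in\mathcal{P}^1(X)$
have an $L$-Lipschitz plan $\gamma$ with $\|d\|_{L^1(\gamma)}\le(1+\varepsilon)d_K(\mu,\nu)$.
Let $\mathcal{L}(X,\varepsilon)$ be the infimum of the numbers $L$ such that for every $Y$ and all
$\mu_1,\mu_2\in\mathcal{P}^1(X)$, $\nu\in\mathcal{P}^1(Y)$ there is a mapping
$F\colon\Pi(\mu_1,\nu)\to\Pi(\mu_2,\nu)$, $L$-Lipschitz in the metric~$d_K$, for which
$$
d_K(\sigma,F\sigma)\le(1+\varepsilon)\,d_K(\mu_1,\mu_2)\quad\forall\,\sigma\in\Pi(\mu_1,\nu).
$$
Taking $\mu=\nu$ and $\mu_1=\mu_2$, we see that both constants are at least~$1$.

The {\it separation modulus} $\SEP(X)$ is the least $s\le\infty$ with the following property:
for every finite set $S\subset X$ and every $\Delta>0$ there is a random partition $\mathcal{R}$ of $S$
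into cells of diameter at most $\Delta$ such that
$$
\mathbb{P}\bigl(\mathcal{R}(x)\ne\mathcal{R}(x')\bigr)\le s\,d(x,x')/\Delta\quad\forall\,x,x'\in S,
$$
where $\mathcal{R}(x)$ is the cell containing~$x$. Always $\SEP(X)\ge1$.
This notion goes back to Bartal \cite{Bar}. It is often defined with partitions of the whole space, which
can only increase it. Up to absolute factors, $\SEP(X)$ is at most $\log N$ for an $N$-point space \cite{Bar},
at most $n$ for an $n$-dimensional normed space, and at most $n^{\max(1/2,1/q)}$ for $\ell_q^n$
(see \cite{CC} for $q\le2$ and \cite[Theorem~3 and Corollary~4]{N} in general).
It is finite for all doubling spaces (see \cite{GKL}, \cite{LN}).

Let $\mathcal{F}$ be the class of convex nondecreasing functions $\Phi\colon[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$.
Such functions satisfy $\Phi(a+b)\ge\Phi(a)+\Phi(b)$ and $\Phi(\theta a)\le\theta\Phi(a)$ for $\theta\in[0,1]$.
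For nonnegative integrable random variables, possibly defined on different probability spaces, we write
$\xi\preceq\eta$ if
$$
\mathbb{E}(\xi-c)_+\le\mathbb{E}(\eta-c)_+\quad\forall\,c\ge0 .
$$
This is the increasing convex order. It implies that $\mathbb{E}\Phi(\xi)\le\mathbb{E}\Phi(\eta)$ for all
$\Phi\in\mathcal{F}$ and $\|\xi\|_p\le\|\eta\|_p$ for all $p\in[1,\infty]$.
By Jensen's inequality, a conditional expectation of $\xi$ is $\preceq\xi$.
If $\xi_1$ and $\xi_2$ are defined on the same space and $a,b>0$, then
\begin{equation}\label{sum}
\xi_1\preceq a\eta,\quad \xi_2\preceq b\eta\quad\Longrightarrow\quad \xi_1+\xi_2\preceq(a+b)\eta .
\end{equation}
Indeed, $(\xi_1+\xi_2-c)_+\le(\xi_1-\frac{ac}{a+b})_++(\xi_2-\frac{bc}{a+b})_+$.

For a finite set $Z$, the simplex of probability measures on $Z$ is denoted by $\mathcal{P}(Z)$, and $d_{K,D}$
is the Kantorovich metric on it generated by a metric $D$ on~$Z$. Given a Borel mapping $H\colon X\to\mathcal{P}(Z)$,
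we write $H(x,z)$ for the weight of~$z$ in $H(x)$, $\mu\otimes H$ for the measure $H(x,z)\,\mu(dx)$ on $X\times Z$,
and $\mu H$ for its projection on~$Z$.

\section{Main results}

Up to and including Theorem~\ref{t-par} we assume that $s:=\SEP(X)<\infty$.
We begin with partitions of variable scale in the manner of~\cite{LN}.

\begin{lemma}\label{l-part}
Let $S\subset X$ be finite and let $\rho\colon S\to[0,\infty)$ be $2$-Lipschitz. There is a random partition
$\mathcal{R}$ of $S$ such that $\diam P\le\frac12\min_P\rho$ for every cell $P$ and
$$
\max(\rho(x),\rho(x'))\;\mathbb{P}\bigl(\mathcal{R}(x)\ne\mathcal{R}(x')\bigr)\le14s\,d(x,x')\quad\forall\,x,x'\in S.
$$
\end{lemma}
\begin{proof}
For each $k\in\mathbb{Z}$ take a random partition $\mathcal{R}_k$ from the definition of $\SEP(X)$ with $\Delta=2^{k-2}$.
Let $U$ be uniformly distributed in $[0,1)$ and independent of these partitions.
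If $\rho(x)>0$, put $k(x)=\lfloor U+\log_2\rho(x)\rfloor$, so that
$$
\rho(x)/8<2^{k(x)-2}<\rho(x)/2 .
$$
The cells of $\mathcal{R}$ are the single points at which $\rho=0$ and the nonempty intersections of the sets
$\{k(x)=k\}$ with the cells of~$\mathcal{R}_k$. The bound on the diameters is clear.

Let $\rho(x)\ge\rho(x')$ and $\delta=d(x,x')$. If $\rho(x)\le4\delta$, there is nothing to prove.
Otherwise $\rho(x')\ge\rho(x)/2$ and
$$
\mathbb{P}(k(x)\ne k(x'))\le\log_2\frac{\rho(x)}{\rho(x')}\le\frac{2\delta}{\rho(x')\ln2}\le\frac{6\delta}{\rho(x)} .
$$
Conditionally on a value of $U$ for which $k(x)=k(x')$, the two points are separated with probability at most
$8s\delta/\rho(x)$. It remains to add these bounds.
\end{proof}

In the next two statements $Z$ is a finite set and $D$ is a pseudometric on the disjoint union $X\sqcup Z$
that coincides with $d$ on $X$ and is a metric on~$Z$. Let $\mathcal{H}(D)$ be the set of all mappings
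$H\colon X\to\mathcal{P}(Z)$ with
$$
d_{K,D}(H(x),H(x'))\le170s\,d(x,x')\quad\forall\,x,x'\in X .
$$
This set is convex. By the Arzel\`a--Ascoli theorem it is compact and metrizable in the topology of pointwise convergence.

\begin{lemma}\label{l-dual}
For every function $\psi\colon Z\to\mathbb{R}$ and every $\Phi\in\mathcal{F}$ there exists $H\in\mathcal{H}(D)$
such that for all $x\in X$
\begin{equation}\label{dual}
\sum_{z}\bigl[\psi(z)-\Phi(D(x,z))\bigr]H(x,z)\ge V(x):=\max_{z}\bigl[\psi(z)-\Phi(5D(x,z))\bigr].
\end{equation}
\end{lemma}
\begin{proof}
It suffices to construct $H$ on an arbitrary finite set $S\subset X$. A diagonal argument then gives $H$ on a countable
dense set, and we extend it by continuity.

For $x\in S$ pick a point $z_x$ at which the maximum in (\ref{dual}) is attained and put $r_x=D(x,z_x)$. The function
$$
\rho(x)=\max_{y\in S}\,[r_y-2d(x,y)]
$$
is $2$-Lipschitz and $\rho(x)\ge r_x\ge0$. Let $P\subset S$ be a nonempty set with $\diam P\le\frac12\min_P\rho$.
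We claim that there is a measure $\kappa_P\in\mathcal{P}(Z)$ such that for all $x\in P$
\begin{equation}\label{cell}
\int\bigl[\psi(z)-\Phi(D(x,z))\bigr]\,\kappa_P(dz)\ge V(x),\qquad\int D(x,z)\,\kappa_P(dz)\le6\rho(x).
\end{equation}

Let $x_0$ be a point of maximum of $V$ on $P$ and let $y$ attain the maximum in the definition of
$\rho_0:=\rho(x_0)$. Put $r=r_{x_0}$, $R=r_y$, $u=d(x_0,y)$. Then
$$
r\le\rho_0=R-2u,\qquad \psi(z_{x_0})=V(x_0)+\Phi(5r).
$$
Take $\theta\in[0,1]$ with $\theta R=\rho_0$ and set
$$
\kappa_P=(1-\theta)\,\delta_{z_{x_0}}+\theta\,\delta_{z_y}.
$$
For $x\in P$ we have $d(x,x_0)\le\rho_0/2$, whence
$$
D(x,z_{x_0})\le r+\rho_0/2,\qquad D(x,z_y)\le\rho_0/2+u+R=3R/2 .
$$
So the second integral in (\ref{cell}) is at most $3\rho_0$, and $\rho_0\le\rho(x)+2\diam P\le2\rho(x)$.
This gives the second inequality.

Since $r+\rho_0/2\le\max(2r,\rho_0)$, we have
\begin{equation}\label{near}
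\psi(z_{x_0})-\Phi(D(x,z_{x_0}))\ge V(x_0)-\Phi(\rho_0).
\end{equation}
Next, by the choice of $z_y$,
$$
\psi(z_y)-\Phi(5R)\ge\psi(z_{x_0})-\Phi(5r+5u)=V(x_0)-\bigl[\Phi(5r+5u)-\Phi(5r)\bigr].
$$
As $r\le R-u$ and $\Phi$ is convex, the expression in square brackets is at most $\Phi(5R)-\Phi(5R-5u)$.
Using that $u\le R/2$, we obtain
$$
\psi(z_y)\ge V(x_0)+\Phi(5R/2)\ge V(x_0)+\Phi(3R/2)+\Phi(R),
$$
and therefore
\begin{equation}\label{far}
\psi(z_y)-\Phi(D(x,z_y))\ge V(x_0)+\Phi(R).
\end{equation}
By (\ref{near}) and (\ref{far}) the first integral in (\ref{cell}) is at least
$$
V(x_0)-\Phi(\rho_0)+\theta\Phi(R)\ge V(x_0)\ge V(x).
$$
The claim is proved.

Now take $\mathcal{R}$ from Lemma~\ref{l-part} and put $H(x)=\mathbb{E}\,\kappa_{\mathcal{R}(x)}$.
Inequality (\ref{dual}) follows from (\ref{cell}). If $x$ and $x'$ lie in different cells $P$ and~$P'$, then
$d_{K,D}(\kappa_P,\kappa_{P'})\le6\rho(x)+d(x,x')+6\rho(x')$. Hence
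$$
d_{K,D}(H(x),H(x'))\le(12\cdot14s+1)\,d(x,x')\le170s\,d(x,x'),
$$
as required.
\end{proof}

Duality turns this pointwise assertion into one with a prescribed image.

\begin{proposition}\label{p-one}
Let $\lambda$ be a probability measure on $X\times Z$ with projections $\mu\in\mathcal{P}^1(X)$ and $\tau\in\mathcal{P}(Z)$.
Then there exists $H\in\mathcal{H}(D)$ such that $\mu H=\tau$ and
$$
\int(D-c)_+\,d(\mu\otimes H)\le\int(5D-c)_+\,d\lambda\quad\forall\,c\ge0 .
$$
\end{proposition}
\begin{proof}
The quantities $\mu H$ and $\int(D-c)_+\,d(\mu\otimes H)$ are affine in $H$, and they are continuous on $\mathcal{H}(D)$
by the dominated convergence theorem. By compactness it suffices to satisfy the inequality for finitely many
values $c_1,\ldots,c_k$. Put $\Phi_j(t)=(t-c_j)_+$. If this is impossible, then the convex compact set
$$
\Bigl\{\Bigl(\mu H,\ \Bigl(\int\Phi_j(D)\,d(\mu\otimes H)\Bigr)_{j\le k}\Bigr)\colon H\in\mathcal{H}(D)\Bigr\}
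\subset\mathbb{R}^Z\times\mathbb{R}^k
$$
does not meet the closed convex set $\{\tau\}\times\prod_j\bigl(-\infty,\int\Phi_j(5D)\,d\lambda\bigr]$.
Separating them strictly, we find a function $\psi$ on $Z$ and numbers $\alpha_j\ge0$ such that, with
$\Phi=\sum_j\alpha_j\Phi_j\in\mathcal{F}$,
$$
\int[\psi-\Phi(D)]\,d(\mu\otimes H)<\int[\psi-\Phi(5D)]\,d\lambda\quad\forall\,H\in\mathcal{H}(D).
$$
The right-hand side is at most $\int V\,d\mu$. This contradicts Lemma~\ref{l-dual}.
\end{proof}

We apply this to a set $Z$ of pairs of points. The factor $5$ is removed by attaching each pair to $X$ by a segment
much shorter than the distance between its two points. A fixed point argument makes the lengths of these segments
suitable for both directions at once. For $w=(w_1,w_2)\in X^2$ we write $l(w)=d(w_1,w_2)$.

\begin{proposition}\label{p-two}
Let $\mu_1,\mu_2\in\mathcal{P}^1(X)$, $\pi\in\Pi(\mu_1,\mu_2)$, $\varepsilon\in(0,1]$. Let $g$ be a Borel mapping from $X^2$
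to a finite set $Z\subset X^2$ such that $\tau=\pi\circ g^{-1}$ is positive at all points of~$Z$. On $(X^2,\pi)$ consider
the random variables
$$
e(w)=d(w,g(w)),\qquad\zeta=\varepsilon l+36e .
$$
Then there exist metrics $D_1,D_2$ on $Z$ and mappings $H_1,H_2\colon X\to\mathcal{P}(Z)$ with the following properties.

{\rm(i)} $H_i$ is $170s$-Lipschitz with respect to $d_{K,D_i}$, and $\mu_iH_i=\tau$.

{\rm(ii)} The probability measures $\beta_{i,z}(dx)=\tau(z)^{-1}H_i(x,z)\,\mu_i(dx)$ satisfy
$$
d_K(\beta_{2,z},\beta_{2,z'})\le\frac{30}{\varepsilon}D_1(z,z'),\qquad
d_K(\beta_{1,z},\beta_{1,z'})\le\frac{30}{\varepsilon}D_2(z,z').
$$

{\rm(iii)} The measure $\gamma=\sum_z\tau(z)\,\beta_{1,z}\otimes\beta_{2,z}$ belongs to $\Pi(\mu_1,\mu_2)$ and is two-sided
$5100s/\varepsilon$-Lipschitz.

{\rm(iv)} There are random elements $w$ and $w'$ with distributions $\pi$ and $\gamma$ such that $d(w,w')\preceq\zeta$.
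\end{proposition}
\begin{proof}
Let $\mathcal{C}$ be the set of functions $m\ge0$ on $(Z,\tau)$ with $m\preceq\zeta/3$. It is a nonempty convex compact
set in~$\mathbb{R}^Z$. For $m\in\mathcal{C}$ and $i\in\{1,2\}$ put $r_m=\varepsilon(l+m)/30$ on $Z$ and extend $d$ to
$X\sqcup Z$ by
$$
D_{i,m}(x,z)=d(x,z_i)+r_m(z),\qquad D_{i,m}(z,z')=r_m(z)+d(z_i,z_i')+r_m(z'),\quad z\ne z' .
$$
This pseudometric is obtained by attaching to $X$ at each point $z_i$ a segment of length $r_m(z)$ with endpoint~$z$.
It is a metric on~$Z$: if $z\ne z'$ and $z_i=z_i'$, then $l(z)+l(z')>0$.

Denote by $\mathcal{H}_i(m)$ the convex set of all $H\in\mathcal{H}(D_{i,m})$ such that $\mu_iH=\tau$ and
$d(x,z_i)\preceq\zeta/3$, where $(x,z)$ has distribution $\mu_i\otimes H$. This set is nonempty. Indeed,
$l(g(w))\le l(w)+e(w)$, so by (\ref{sum}) we have on $(X^2,\pi)$
$$
5D_{i,m}(w_i,g(w))\le5e+\frac{\varepsilon}{6}(l+e+m\circ g)\le\frac{\zeta}{6}+\frac{m\circ g}{6}\preceq\frac{\zeta}{3},
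$$
and Proposition~\ref{p-one} applies to the distribution $\lambda$ of $(w_i,g(w))$.
For $H\in\mathcal{H}_i(m)$ put
$$
M_i(H)(z)=\tau(z)^{-1}\int d(x,z_i)\,H(x,z)\,\mu_i(dx).
$$
This is the conditional expectation of $d(x,z_i)$ given~$z$, so $M_i(H)\in\mathcal{C}$. Since $M_i$ is affine,
$\Gamma_i(m)=M_i(\mathcal{H}_i(m))$ is a nonempty convex subset of~$\mathcal{C}$.

The multivalued mapping $\Gamma_i$ has closed graph. To see this, let $m^k\to m$ and $H^k\in\mathcal{H}_i(m^k)$.
Since $D_{i,m^k}\ge D_{i,0}$, the mappings $H^k$ are equicontinuous, and along a subsequence they converge pointwise
to some~$H$. The Lipschitz bounds pass to the limit. By dominated convergence $H\in\mathcal{H}_i(m)$ and
$M_i(H^k)\to M_i(H)$ along this subsequence.

By Kakutani's theorem the mapping $(m_1,m_2)\mapsto\Gamma_1(m_2)\times\Gamma_2(m_1)$ has a fixed point.
Thus, there exist $H_1\in\mathcal{H}_1(m_2)$ and $H_2\in\mathcal{H}_2(m_1)$ with $M_i(H_i)=m_i$.
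Put $D_1=D_{1,m_2}$, $D_2=D_{2,m_1}$. Then (i) holds. Furthermore,
$$
d_K(\beta_{2,z},\delta_{z_1})\le m_2(z)+l(z)=30\,r_{m_2}(z)/\varepsilon ,
$$
and the first inequality in (ii) follows from the triangle inequality. The second one is symmetric.

Clearly, $\sum_z\tau(z)\beta_{i,z}=\mu_i$, and $\gamma$ has conditional measures
$\gamma^x=\sum_zH_1(x,z)\beta_{2,z}$. If $f$ is $1$-Lipschitz on~$X$, then by (ii) the function $z\mapsto\int f\,d\beta_{2,z}$ is
$30/\varepsilon$-Lipschitz with respect to~$D_1$. By (i) the function $x\mapsto\int f\,d\gamma^x$ is then
$5100s/\varepsilon$-Lipschitz. The same is true in the other direction, which proves~(iii).

Finally, take $w$ with distribution $\pi$, put $z=g(w)$, and, given~$w$, take $w'$ with distribution
$\beta_{1,z}\otimes\beta_{2,z}$. Then $(w_i',z)$ has distribution $\mu_i\otimes H_i$ and
$$
d(w,w')\le e(w)+d(w_1',z_1)+d(w_2',z_2).
$$
Each of the three terms is $\preceq\zeta/3$, so (iv) follows from (\ref{sum}).
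\end{proof}

Note that if $\mu_1,\mu_2\in\mathcal{P}^p(X)$ with $p<\infty$, then $\|e\|_{L^p(\pi)}$ can be made arbitrarily small.
For this we let $g(w)$ be the first nearest point to $w$ among the first $k$ terms of a dense sequence in~$X^2$, with $k$ large,
and discard the values taken with probability zero. From now on $C=20400$; we do not try to optimize this number.

\begin{theorem}\label{t-main}
Let $\mu,\nu\in\mathcal{P}^1(X)$, $\pi\in\Pi(\mu,\nu)$, $\varepsilon\in(0,1]$. Then there exist a two-sided
$Cs/\varepsilon$-Lipschitz plan $\gamma\in\Pi(\mu,\nu)$ and random elements $(\xi,\eta)$ and $(\xi',\eta')$ with
distributions $\pi$ and $\gamma$ such that
\begin{equation}\label{main}
d(\xi,\xi')+d(\eta,\eta')\preceq\varepsilon\,d(\xi,\eta).
\end{equation}
In particular, for all $\Phi\in\mathcal{F}$ simultaneously,
\begin{equation}\label{main-cost}
\int\Phi(d(x,y))\,\gamma(dx\,dy)\le\int\Phi\bigl((1+\varepsilon)d(x,y)\bigr)\,\pi(dx\,dy).
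\end{equation}
\end{theorem}
\begin{proof}
Put $L=Cs/\varepsilon$. Apply Proposition~\ref{p-two} to mappings $g_k$ for which $\int e_k\,d\pi\to0$. We obtain two-sided
$L$-Lipschitz plans $\gamma_k$ and the joint distributions $\vartheta_k\in\Pi(\pi,\gamma_k)$ of the pairs in~(iv).
The projections of $\vartheta_k$ on the four factors of $X^4$ do not depend on~$k$, so we can assume that
$\vartheta_k\to\vartheta$ weakly. Then $\vartheta\in\Pi(\pi,\gamma)$, where $\gamma=\lim\gamma_k\in\Pi(\mu,\nu)$, and for every $c\ge0$
$$
\int(d(w,w')-c)_+\,d\vartheta\le\liminf_{k\to\infty}\int(\varepsilon l+36e_k-c)_+\,d\pi=\int(\varepsilon l-c)_+\,d\pi .
$$
This is (\ref{main}). Together with the triangle inequality and (\ref{sum}) it gives
$d(\xi',\eta')\preceq(1+\varepsilon)d(\xi,\eta)$, hence (\ref{main-cost}).

Let $f$ be a bounded $1$-Lipschitz function. The functions $f_k(x)=\int f\,d\gamma_k^x$ are uniformly bounded and
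$L$-Lipschitz, so along a subsequence they converge pointwise on $\supp\mu$ to an $L$-Lipschitz function~$f_\infty$.
For every bounded continuous function $\varphi$ we have
$$
\int\varphi(x)f(y)\,\gamma(dx\,dy)=\lim_{k\to\infty}\int\varphi f_k\,d\mu=\int\varphi f_\infty\,d\mu .
$$
Hence $\int f\,d\gamma^x=f_\infty(x)$ for $\mu$-almost all~$x$. Since $\mathcal{P}^1(X)$ is separable, the metric $d_K$ can be
evaluated by means of one countable family of such functions~$f$. Therefore, the mapping $x\mapsto\gamma^x\in\mathcal{P}^1(X)$ is
$L$-Lipschitz on a set of full measure. This set is dense in $\supp\mu$, and the mapping extends to $\supp\mu$ by
the completeness of $\mathcal{P}^1(X)$. The other direction is treated in the same way.
\end{proof}

Taking for $\pi$ an optimal plan, we obtain the following.

\begin{corollary}\label{c-wp}
For all $\mu,\nu\in\mathcal{P}^1(X)$, $p\in[1,\infty]$ and $\varepsilon\in(0,1]$ there is a two-sided
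$Cs/\varepsilon$-Lipschitz plan $\gamma\in\Pi(\mu,\nu)$ with
$\|d\|_{L^p(\gamma)}\le(1+\varepsilon)W_p(\mu,\nu)$.
\end{corollary}

Other cost functions are also covered. By (\ref{main}), the integrals of a $1$-Lipschitz function on $X^2$ against $\gamma$
and $\pi$ differ by at most $\varepsilon\|d\|_{L^1(\pi)}$.

We now let the marginals depend on a parameter. Continuous selections of approximate optimal plans
were obtained in \cite[Theorem~3.7]{BP}. For the cost $d^p$ the next theorem gives a selection with a relative error
and with regular conditional measures.

\begin{theorem}\label{t-par}
Let $T$ be a metric space, $p\in[1,\infty)$, $\varepsilon\in(0,1]$, and let $t\mapsto\mu_{1,t}$ and $t\mapsto\mu_{2,t}$ be continuous
mappings from $T$ to $(\mathcal{P}^p(X),W_p)$. Then there exist two-sided $Cs/\varepsilon$-Lipschitz plans
$\gamma_t\in\Pi(\mu_{1,t},\mu_{2,t})$, continuous in $t$ in the metric~$W_p$, such that
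\begin{equation}\label{par}
\|d\|_{L^p(\gamma_t)}\le(1+\varepsilon)W_p(\mu_{1,t},\mu_{2,t})\quad\forall\,t\in T .
\end{equation}
The mapping $(t,x)\mapsto\gamma_t^x\in\mathcal{P}^1(X)$ is continuous on the set $\{(t,x)\colon x\in\supp\mu_{1,t}\}$.
\end{theorem}
\begin{proof}
Let $T_0$ be the open set on which $\mu_{1,t}\ne\mu_{2,t}$. We first construct the plans in a neighborhood of a point
$t_0\in T_0$. Apply Proposition~\ref{p-two}, with $\varepsilon/2$ in place of~$\varepsilon$, to an optimal plan for
$W_p(\mu_{1,t_0},\mu_{2,t_0})$. By (iv), if $\|e\|_{L^p(\pi)}$ is small enough, then the resulting plan satisfies
(\ref{par}) at $t_0$ with strict inequality.

The vectors $\tau_{i,t}=\mu_{i,t}H_i$ are continuous in $t$ and equal $\tau$ at~$t_0$. For $t$ close to $t_0$ put
$$
a_t=\min_{i,z}\frac{\tau(z)}{\tau_{i,t}(z)}\in(0,1],\qquad H_{i,t}(x)=a_tH_i(x)+\tau-a_t\tau_{i,t}.
$$
Then $H_{i,t}$ takes values in $\mathcal{P}(Z)$, is $170s$-Lipschitz with respect to $d_{K,D_i}$, and
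$\mu_{i,t}H_{i,t}=\tau$. Moreover, $H_{i,t_0}=H_i$. The measures
$$
\beta_{i,z,t}(dx)=\tau(z)^{-1}H_{i,t}(x,z)\,\mu_{i,t}(dx)
$$
are weakly continuous in~$t$ and are majorized by $\tau(z)^{-1}\mu_{i,t}$, so they are continuous in~$W_p$.
Hence so are the plans $\gamma_t=\sum_z\tau(z)\,\beta_{1,z,t}\otimes\beta_{2,z,t}$.
At $t_0$ the inequalities in (ii) hold with the constant $60/\varepsilon$. Since $D_1$ and $D_2$ are metrics on a finite set,
they hold near $t_0$ with the constant $120/\varepsilon$. As in the proof of (iii), the plans $\gamma_t$ are two-sided
$Cs/\varepsilon$-Lipschitz for $t$ near~$t_0$, and they satisfy (\ref{par}) by continuity.

All the required properties are preserved by convex combinations, so a locally finite partition of unity gives a continuous
family on~$T_0$. Let $\iota_t$ be the image of $\mu_{1,t}$ under the mapping $x\mapsto(x,x)$. For $t\notin T_0$ put
$\gamma_t=\iota_t$. By (\ref{par}) we have $W_p(\gamma_t,\iota_t)\le2W_p(\mu_{1,t},\mu_{2,t})$ for all~$t$, which gives the continuity
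at the points outside~$T_0$.

To prove the last assertion, let $(t_k,x_k)\to(t,x)$ in the indicated set and put $L=Cs/\varepsilon$. Fix $\delta>0$ and let
$\varphi(w)=(\delta-d(x,w_1))_+$. Denote by $\beta_k$ and $\beta$ the projections on the second factor of the normalized measures
$\varphi\cdot\gamma_{t_k}$ and $\varphi\cdot\gamma_t$; they are defined for large~$k$, because $x\in\supp\mu_{1,t}$.
The measures $\beta_k$ converge weakly to $\beta$ and are majorized by a fixed multiple of $\mu_{2,t_k}$, so
$d_K(\beta_k,\beta)\to0$. They are averages of conditional measures over the ball of radius $\delta$ centered at~$x$. Hence
$$
d_K(\beta_k,\gamma_{t_k}^{x_k})\le L(\delta+d(x,x_k)),\qquad d_K(\beta,\gamma_t^x)\le L\delta .
$$
Thus, $\limsup_k d_K(\gamma_{t_k}^{x_k},\gamma_t^x)\le2L\delta$, and $\delta$ was arbitrary.
\end{proof}

Here is the affirmative part of the answer to our question. The case of two fixed pairs of marginals corresponds to
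a one-point space~$T$.

\begin{corollary}\label{c-maps}
Let $\SEP(X)\le s$, $\SEP(Y)\le s$, $\varepsilon\in(0,1]$, $\mu\in\mathcal{P}^1(X)$, $\nu\in\mathcal{P}^1(Y)$.
Let $\mu_t\in\mathcal{P}^1(X)$ and $\nu_t\in\mathcal{P}^1(Y)$ be continuous in the metric $d_K$ with respect to a parameter $t$
in a metric space~$T$. Then there exist affine $Cs/\varepsilon$-Lipschitz mappings
$F_t\colon\Pi(\mu,\nu)\to\Pi(\mu_t,\nu_t)$ such that $F_t\sigma$ is continuous in $(t,\sigma)$ and
$$
d_K(\sigma,F_t\sigma)\le(1+\varepsilon)\,H_K\bigl(\Pi(\mu,\nu),\Pi(\mu_t,\nu_t)\bigr)\quad\forall\,\sigma\in\Pi(\mu,\nu).
$$
If $\nu_t\equiv\nu$, no condition on $\SEP(Y)$ is needed.
\end{corollary}
\begin{proof}
Take plans $\gamma_t\in\Pi(\mu,\mu_t)$ and $\kappa_t\in\Pi(\nu,\nu_t)$ from Theorem~\ref{t-par} with $p=1$
(if $\nu_t\equiv\nu$, take $\kappa_t^y=\delta_y$) and set
$$
F_t\sigma=\int\gamma_t^x\otimes\kappa_t^y\;\sigma(dx\,dy).
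$$
This measure has marginals $\mu_t$ and~$\nu_t$, and
$$
d_K(\sigma,F_t\sigma)\le\|d\|_{L^1(\gamma_t)}+\|d\|_{L^1(\kappa_t)}\le(1+\varepsilon)\bigl(d_K(\mu,\mu_t)+d_K(\nu,\nu_t)\bigr).
$$
If $f$ is $1$-Lipschitz on $X\times Y$, then the function $(x,y)\mapsto\int f\,d(\gamma_t^x\otimes\kappa_t^y)$ is
$Cs/\varepsilon$-Lipschitz on the set $\supp\mu\times\supp\nu$, on which all plans $\sigma$ are concentrated. So $F_t$ is
$Cs/\varepsilon$-Lipschitz. The same function is continuous in~$t$. Applying dominated convergence for bounded~$f$,
we see that $F_t\sigma$ is weakly continuous in~$t$. Since its marginals are continuous in~$d_K$, it is continuous in~$d_K$.
The joint continuity follows from the uniform Lipschitz bound.
\end{proof}

We turn to the converse, where nothing is assumed about $\SEP(X)$. First we show that an arbitrary Lipschitz mapping
between sets of plans can be averaged to a Lipschitz plan.

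\begin{proposition}\label{p-lin}
Let $\mu_1,\mu_2$ be finitely supported probability measures on~$X$, and let $\mu_1$ have rational weights.
There is a finitely supported probability measure $\nu$ on $\mathbb{R}$ with the following property.
If $F\colon\Pi(\mu_1,\nu)\to\Pi(\mu_2,\nu)$ is $L$-Lipschitz and $d_K(\sigma,F\sigma)\le c$ for all~$\sigma$,
then $\Pi(\mu_1,\mu_2)$ contains a $2L$-Lipschitz plan $\gamma$ with $\|d\|_{L^1(\gamma)}\le c$.
\end{proposition}
\begin{proof}
Let $A$ be the union of the supports of $\mu_1$ and $\mu_2$, and let $N$ be a common denominator of the weights of~$\mu_1$.
Take for $\nu$ the uniform distribution on points $y_1,\ldots,y_N$ whose mutual distances exceed $\diam A$.
For any probability measures $\alpha_i,\beta_i$ on $A$ we have
\begin{equation}\label{fibers}
d_K\Bigl(\frac1N\sum_i\alpha_i\otimes\delta_{y_i},\ \frac1N\sum_i\beta_i\otimes\delta_{y_i}\Bigr)=\frac1N\sum_id_K(\alpha_i,\beta_i).
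\end{equation}
Indeed, optimal $1$-Lipschitz functions $f_i$ for the pairs $(\alpha_i,\beta_i)$ can be taken with values in $[0,\diam A]$,
and then $(x,y_i)\mapsto f_i(x)$ is $1$-Lipschitz.

Let $\Omega$ be the set of all $\omega\in A^N$ with $N^{-1}\sum_i\delta_{\omega_i}=\mu_1$. Write
$$
\sigma_\omega=\frac1N\sum_i\delta_{(\omega_i,y_i)},\qquad F\sigma_\omega=\frac1N\sum_i\beta_{\omega,i}\otimes\delta_{y_i}.
$$
Let $(\omega,i)$ be uniformly distributed in $\Omega\times\{1,\ldots,N\}$ and put
$\gamma=\mathbb{E}\,[\delta_{\omega_i}\otimes\beta_{\omega,i}]$. Then $\gamma\in\Pi(\mu_1,\mu_2)$, and by (\ref{fibers})
$$
\|d\|_{L^1(\gamma)}=\mathbb{E}\,d_K(\delta_{\omega_i},\beta_{\omega,i})=\mathbb{E}\,d_K(\sigma_\omega,F\sigma_\omega)\le c .
$$

The conditional measure $\gamma^x$ is the average of $\beta_{\omega,i}$ over the set $\Omega_x$ of pairs $(\omega,i)$ with $\omega_i=x$.
Let $x\ne x'$ be points of $\supp\mu_1$. Choose $(\omega,i)$ uniformly in~$\Omega_x$, choose $j$ uniformly among the indices with
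$\omega_j=x'$, and let $\omega'$ be obtained from $\omega$ by interchanging the entries $i$ and~$j$.
The distribution of $(\omega',i)$ is invariant under permutations of the indices, which act transitively on~$\Omega_{x'}$,
so it is uniform. By (\ref{fibers}),
$$
d_K(\beta_{\omega,i},\beta_{\omega',i})\le N\,d_K(F\sigma_\omega,F\sigma_{\omega'})\le NL\,d_K(\sigma_\omega,\sigma_{\omega'})=2L\,d(x,x').
$$
Taking expectations, we obtain $d_K(\gamma^x,\gamma^{x'})\le2L\,d(x,x')$.
\end{proof}

\begin{theorem}\label{t-char}
For every complete separable metric space $X$ with at least two points and every $\varepsilon\in(0,1]$ one has
$$
\frac{1}{80}\SEP(X)\le\mathcal{L}(X,\varepsilon)\le\Lambda(X,\varepsilon)\le\frac{C}{\varepsilon}\SEP(X).
$$
The first inequality remains valid if in the definition of $\mathcal{L}$ we take only $Y=\mathbb{R}$ and finitely supported marginals.
\end{theorem}
\begin{proof}
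The last inequality is Corollary~\ref{c-wp}. The middle one is obtained by gluing, as in Corollary~\ref{c-maps}.
To prove the first one, let $L\ge1$ be admissible in the definition of $\mathcal{L}(X,\varepsilon)$.
Fix a finite set $S\subset X$ and $\Delta>0$, and put $t=\Delta/8$. Let $Z\subset S$ be a maximal set with mutual distances
greater than~$t$. Denote by $\mathcal{K}$ the convex compact set of all $2L$-Lipschitz mappings $K\colon S\to(\mathcal{P}(Z),d_K)$.

Let $\mu_1\in\mathcal{P}(S)$ have positive rational weights and let $\mu_2$ be its image under a nearest point mapping $S\to Z$.
Then $d_K(\mu_1,\mu_2)\le t$, and Proposition~\ref{p-lin} gives
$$
\min_{K\in\mathcal{K}}\ \sum_{x}\mu_1(x)\sum_zd(x,z)K(x,z)\le2t .
$$
By continuity this holds for all $\mu_1\in\mathcal{P}(S)$. By the minimax theorem there is one mapping $K\in\mathcal{K}$ with
$\sum_zd(x,z)K(x,z)\le2t$ for all $x\in S$. Since the distances in $Z$ exceed~$t$, we also have
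$\sum_z|K(x,z)-K(x',z)|\le4L\,d(x,x')/t$. Put
$$
v(x,z)=K(x,z)\Bigl(1-\frac{d(x,z)}{4t}\Bigr)_+ .
$$
Then
$$
\sum_zv(x,z)\ge\frac12,\qquad\sum_z|v(x,z)-v(x',z)|\le\frac{5L\,d(x,x')}{t}.
$$

Following \cite{KT}, take independent pairs $(z_j,u_j)$, $j\ge1$, uniformly distributed in $Z\times[0,1]$, and assign to each
$x\in S$ the first index $j$ with $u_j<v(x,z_j)$. The points with the same index form a cell. The cell with index $j$ lies in
the ball of radius $4t$ centered at~$z_j$, so its diameter is at most~$\Delta$. Two points $x,x'$ are separated precisely when
the first index suitable for one of them is not suitable for the other. The probability of this event is
$$
\frac{\sum_z|v(x,z)-v(x',z)|}{\sum_z\max(v(x,z),v(x',z))}\le\frac{10L\,d(x,x')}{t}=\frac{80L\,d(x,x')}{\Delta}.
$$
Thus, $\SEP(X)\le80L$.
\end{proof}

The next example shows that the factors $\SEP(X)$ and $1/\varepsilon$ in the upper bound can be needed simultaneously.

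\begin{example}\label{e-cube}
{\rm
Let $X=\ell_q^n$, $1\le q\le2$, $\varepsilon\in(0,1]$, $\delta=4\varepsilon/(1+4\varepsilon)$.
For $u,v\in Q=\{-1,1\}^n$ let $\theta(u,v)$ be the proportion of coordinates in which $u$ and $v$ differ.
The number $|\delta u_i-v_i|$ equals $1-\delta$ if $u_i=v_i$ and $1+\delta$ otherwise. So the inequalities of Jensen and Minkowski give
$$
1-\delta+2\delta\,\theta(u,v)\le n^{-1/q}\|\delta u-v\|_q\le1-\delta+2\delta\sqrt{\theta(u,v)} .
$$
Let $Z\subset Q$ be a maximal set on which $\theta>1/256$ for distinct points. Let $\mu$ be the uniform distribution on $\delta Q$
and let $\nu$ be its image under a mapping that takes $\delta u$ to a point $v\in Z$ with $\theta(u,v)\le1/256$. Then
$$
W_\infty(\mu,\nu)\le n^{1/q}(1-\delta+\delta/8).
$$

Suppose that $\gamma\in\Pi(\mu,\nu)$ is $L$-Lipschitz and $\|d\|_{L^1(\gamma)}\le(1+\varepsilon)W_\infty(\mu,\nu)$.
The latter holds if $\gamma$ satisfies the cost bound of Corollary~\ref{c-wp} for some~$p$.
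If $(\delta U,V)$ has distribution~$\gamma$, then
$$
2\delta\,\mathbb{E}\,\theta(U,V)\le\varepsilon(1-\delta)+(1+\varepsilon)\delta/8\le\delta/2 .
$$
Hence $\mathbb{P}(U_i\ne V_i)\le1/4$ for some~$i$, that is,
$$
\mathbb{P}(V_i=1\,|\,U_i=1)-\mathbb{P}(V_i=1\,|\,U_i=-1)\ge1/2 .
$$
Therefore, there are $u,u'\in Q$ differing only in the $i$th coordinate for which the values of $\gamma^{\delta u}$ and
$\gamma^{\delta u'}$ on the set $\{v_i=1\}$ differ by at least~$1/2$. The distances between distinct points of $Z$ are at least
$n^{1/q}/128$, so $d_K(\gamma^{\delta u},\gamma^{\delta u'})\ge n^{1/q}/256$. Since $\|\delta u-\delta u'\|_q=2\delta\le8\varepsilon$,
we conclude that
$$
L\ge2^{-11}\,n^{1/q}/\varepsilon .
$$
}\end{example}

Combining this example with Proposition~\ref{p-lin}, Theorem~\ref{t-char} and the bound on $\SEP(\ell_q^n)$ from~\cite{CC},
we arrive at the exact order of the constants.

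\begin{corollary}\label{c-lq}
There is an absolute constant $C'$ such that for all $n\ge1$, $q\in[1,2]$ and $\varepsilon\in(0,1]$
$$
2^{-12}\,\frac{n^{1/q}}{\varepsilon}\le\mathcal{L}(\ell_q^n,\varepsilon)\le\Lambda(\ell_q^n,\varepsilon)\le C'\,\frac{n^{1/q}}{\varepsilon}.
$$
In particular, both constants are infinite for the Hilbert space~$\ell_2$, and for $\varepsilon=0$ they are infinite even for the real line.
\end{corollary}

\begin{remark}
\rm
The metric $d_K$ on conditional measures cannot be replaced by $W_p$ with $p>1$. Let $\mu$ be Lebesgue measure on $[0,1]$ and
$\nu=(\delta_0+\delta_1)/2$. If $x\mapsto\gamma^x$ is Lipschitz in~$W_p$, then $\gamma^x(\{1\})$ is H\"older of order $p>1$ in~$x$,
hence constant. So $\gamma=\mu\otimes\nu$, and the $L^p$-cost of this plan is twice the optimal one.
The same pair of measures shows that Lipschitz plans cannot be replaced by continuous Monge mappings.

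Corollary~\ref{c-wp} contains the extension theorem of \cite{LN} for finite spaces as a limiting case.
Given finite sets $A\subset S$ with uniform distributions $\nu$ and~$\lambda$, apply it with $p=\varepsilon=1$ to
$(1-\alpha)\nu+\alpha\lambda$ and~$\nu$. As $\alpha\to0$, the cost tends to zero, and along a subsequence the conditional
measures converge to a $C\SEP(S)$-Lipschitz mapping $S\to\mathcal{P}(A)$ equal to $x\mapsto\delta_x$ on~$A$.

Two questions are left open. We do not know whether $\Lambda(X,\varepsilon)$ is of order $\SEP(X)/\varepsilon$ for every
finite-dimensional normed space. Nor do we know whether the plans in Theorem~\ref{t-par} with $X=\mathbb{R}^2$ and $p=1$
can be chosen Lipschitz, and not merely continuous, with respect to the marginals.
\end{remark}

\end{document}
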